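\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rque}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\g}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The maximal deviation of R\'ev\'esz's regression estimator\\
at and below the density threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'ev\'esz's recursive kernel estimator of a regression function, with stepsize
$\g/n$ and bandwidth $h_n=n^{-a}$, is asymptotically normal with rate $\sqrt{nh_n}$
at the points where the design density satisfies $\g f>(1-a)/2$. The uniform bounds
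of R\'ev\'esz (1977) and of Mokkadem, Pelletier and Slaoui (2009) require $\g f$ to
stay away from this threshold. We describe the error curve when it does not. We first
give a strong Gaussian approximation which requires no relation between $\g$ and $f$.
It shows that, at the threshold, the normalized error is a log-correlated field. We
deduce that, on the whole set where the central limit theorem holds, the maximal
deviation is generically of exact order $\ln n/\sqrt{nh_n}$, and we expand it up to a
tight remainder. Its fluctuations are not of Gumbel type: they are built from normal
or half-normal variables. If the density equals the threshold on an interval, the
limit is a randomly shifted Gumbel law. Finally, below the threshold, the rescaled
error curve converges almost surely to a random function, which is multifractional
with Hurst index $((1-a)/2-\g f(x))/a$ wherever this number is less than one.
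\end{abstract}

\noindent
{\bf Key words and phrases:} Regression estimation; Stochastic approximation
algorithm; Maximal deviation; Strong approximation; Log-correlated Gaussian field.

\section{Introduction}

Stochastic approximation yields regression estimators which are updated at each new
observation, with no need to store the sample. The first kernel estimator built in
this way is due to R\'ev\'esz (1973). Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be
independent pairs of real random variables with a common law, let $f$ be the density
of $X$, and let $r(x)=\E(Y|X=x)$. Given a kernel $K$ and a starting function $r_0$,
the estimator is defined by
\begin{equation}\label{algo}
r_n(x)=r_{n-1}(x)+\frac{\g}{nh_n}K\Big(\frac{x-X_n}{h_n}\Big)\big[Y_n-r_{n-1}(x)\big],
\qquad h_n=n^{-a},
\end{equation}
the original choice being $\g=1$. For the universal consistency of such algorithms,
see Walk (2001) and Gy\"orfi et al.\ (2002); for limit theorems on other recursive
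kernel estimators, see for instance Huang, Chen and Wu (2014).

The rate of convergence of \eqref{algo} was studied by R\'ev\'esz (1977) for $a>1/2$,
and by Mokkadem, Pelletier and Slaoui (2009) for $a<1/3$, a range which contains the
optimal value $1/5$. For $a\geq1/5$, these works prove that
$\sqrt{nh_n}(r_n(x)-r(x))$ is asymptotically normal at each point of the set
\[
\mathcal S=\{x:\ \g f(x)>(1-a)/2\},
\]
and that $\sqrt{nh_n}\sup|r_n-r|=O(\ln n)$ almost surely on compact subintervals of
$\mathcal S$. Mokkadem et al.\ (2009) point out that the condition on $f$ comes from
the algorithm itself, and avoid it by averaging. The user of \eqref{algo}, however,
computes a whole curve and does not know where $\mathcal S$ ends. This raises two
questions which, to our knowledge, have not been considered. How large is the maximal
deviation on $\mathcal S$ itself? And what does the error curve look like outside
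$\mathcal S$?

For Robbins--Monro procedures in finite dimension, the effect of a small stepsize is
known: a factor $\sqrt{\ln n}$ appears at the threshold, and below it the rescaled
error converges almost surely (see Major and R\'ev\'esz (1973) and Zhang (2016)). For
nonrecursive kernel estimators, the maximal deviation is known too: after
multiplication by $\sqrt{nh_n}$, it has order $\sqrt{\ln n}$, with Gumbel fluctuations
of order $1/\sqrt{\ln n}$ (see Bickel and Rosenblatt (1973) and Johnston (1982)).
The latter theory rests on the near independence of the errors at points separated
by a few bandwidths. This fails for \eqref{algo} at the threshold, where the past
bandwidths $h_1,\ldots,h_n$ all remain visible, each scale contributing the same
amount to the variance.

Our first aim is to identify the resulting process. We show that
$\sqrt{nh_n}(r_n-r)$ is uniformly within $O(n^{-\delta})$ of a family of
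Ornstein--Uhlenbeck processes indexed by $x$ and run up to time $\ln(1/h_n)$. Their
restoring force is proportional to $\g f(x)-(1-a)/2$. They are driven by a star scale
invariant field in the sense of Duplantier, Rhodes, Sheffield and Vargas (2014). The
extremes of such a field behave like those of branching Brownian motion (Bramson
(1978)), as was shown by Acosta (2014) and Madaule (2015).

Our second aim is to deduce the limit law of the maximal deviation. Suppose for
instance that $\g=1$, $a\geq1/4$, that $X$ is standard normal and that
$Var[Y|X]$ is constant. We obtain, with an explicit constant $s$ and two independent
standard normal variables $\mathcal N_1$ and $\mathcal N_2$,
\begin{equation}\label{intro}
\frac{1}{\sqrt{\ln\ln n}}\Big[\frac{\sqrt{nh_n}}{s}\sup_{\mathcal S}|r_n-r|
-a\ln n+\frac{11}{4}\ln\ln n\Big]
\stackrel{\mathcal D}{\to}\max\{|\mathcal N_1|,|\mathcal N_2|\}.
\end{equation}
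The results just quoted do not apply directly here, since the restoring force depends
on $x$ and vanishes at two points only. Branching processes with a small restoring
force, or a slightly perturbed variance, are studied by Berestycki, Brunet, Cortines
and Mallein (2022) and by Bovier and Hartung (2020), but there the perturbation is
the same for all particles. We use a convexity identity to show that the maximum is
essentially attained in windows of width $(\ln n)^{-2}$ at the ends of $\mathcal S$.
The coarse scales then contribute a Gaussian term, a mechanism which is familiar for
maxima over short intervals (see Arguin, Ouimet and Radziwi{\l}{\l} (2021)). We also
treat densities which touch the threshold tangentially, coincide with it on an
interval, or fall below it.

Section \ref{s2} contains the assumptions and the results. In Section \ref{s3} the
theorems are deduced from a series of lemmas, all of which are proved in
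Section \ref{s4}.

\section{Assumptions and main results}\label{s2}

Let $I$ be a compact interval of positive length, and let $I'$ be a compact interval
containing $I$ in its interior. We use the following assumptions.
\begin{description}
\item(A1) $K$ is nonnegative, Lipschitz-continuous and compactly supported, with
$\int K(z)dz=1$ and $\int zK(z)dz=0$.
\item(A2) $\g>0$, $a\in[1/5,1[$, and $r_0$ is nonrandom and continuously
differentiable.
\item(A3) On $I'$, the functions $f$ and $r$ are three times continuously
differentiable, $\sigma^2(x)=Var[Y|X=x]$ is Lipschitz-continuous, and $f$ and
$\sigma$ are positive.
\item(A4) $\E|Y|^p<\infty$ for all $p>0$.
\end{description}
We set
\begin{gather*}
\theta=\frac{1-a}{2},\qquad t_n=a\ln n,\qquad
D_n=\sqrt{nh_n}\,(r_n-r)=n^{\theta}(r_n-r),\\
\la(x)=\frac{\g f(x)-\theta}{a},\qquad
\kappa(x)=\g\,\sigma(x)\|K\|_2\sqrt{f(x)/a},\\
m^{(2)}=\frac{(rf)''-rf''}{2f}\int z^2K(z)dz,\qquad
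\mu=\begin{cases}\g fm^{(2)}/a&\text{if }a=1/5,\\ 0&\text{if }a>1/5.\end{cases}
\end{gather*}
The functions $\la$, $\kappa$ and $\mu$ are Lipschitz-continuous on $I$, and the
threshold corresponds to $\la=0$.

\subsection{Strong approximation of R\'ev\'esz's estimator}

Given a Gaussian white noise $W$ on $]1,\infty[\times\R$, let $B$ be the continuous
version of
\begin{equation}\label{defB}
B_t(x)=\frac{\sqrt a}{\|K\|_2}\int_1^{e^{t/a}}\!\!\int_\R
v^{-\theta}K\big(v^a(x-y)\big)\,W(dv,dy),\qquad t\geq0,\ x\in\R.
\end{equation}
The change of variable $s=a\ln v$ gives
\begin{equation}\label{cov}
\E\big[B_t(x)B_{t'}(x')\big]=\int_0^{t\wedge t'}\psi\big(e^s(x-x')\big)ds,
\qquad \psi(z)=\|K\|_2^{-2}\int K(y)K(y+z)dy.
\end{equation}
The function $\psi$ is even, continuously differentiable and compactly supported, and
$0\leq1-\psi(z)\leq C\min\{1,z^2\}$. Thus $t\mapsto B_t(x)$ is a Brownian motion, and
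the covariance of $B_t(x)$ and $B_t(x')$ is $\min\{t,\ln(1/|x-x'|)\}+O(1)$ for
$|x-x'|\leq1$.

\begin{theor}[Strong approximation of $r_n$]\label{T1}
Let (A1)--(A4) hold. On an extension of the probability space, there exist a white
noise $W$ and a continuous random function $V$ on $I$ such that, with
\[
U_t(x)=e^{-\la(x)t}\,V(x)+\int_0^te^{-\la(x)(t-s)}
\big[\kappa(x)\,dB_s(x)+\mu(x)\,ds\big],
\]
we have, for some nonrandom $\delta>0$,
\[
\sup_{x\in I}\big|D_n(x)-U_{t_n}(x)\big|=O(n^{-\delta})\quad a.s.
\]
\end{theor}

There is no condition on the sign of $\la$. The function $V$, which need not be
independent of $W$, absorbs the starting point and the departure from normality of
the early steps. On compact subsets of $\{\la>0\}$, Theorem \ref{T1} gives
$\sup|D_n|=O(\sqrt{\ln n})$ a.s.\ (see \eqref{away} below). We now turn to the other
cases.

\subsection{Asymptotic behaviour at the threshold}

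\begin{theor}[Maximal deviation, isolated threshold points]\label{T2}
Let (A1)--(A4) hold. Assume that $\g f\geq\theta$ on $I$, with equality exactly at
$x_1,\ldots,x_p$ $(p\geq1)$, and that $(f'(x_i),f''(x_i))\neq(0,0)$ for each $i$. Set
$\beta_i=1$ if $f'(x_i)\neq0$, $\beta_i=2$ otherwise, and
$s_i=\sigma(x_i)\|K\|_2\sqrt{\g(1-a)/a}$. Then, on the space of Theorem \ref{T1},
\[
\sup_I|D_n|=\max_{i\leq p}\bigg\{a\big(s_i+|\mu(x_i)|\big)\ln n
-s_i\Big(\frac34+\frac{2}{\beta_i}\Big)\ln\ln n
+s_i\sqrt{\frac{\ln\ln n}{\beta_i}}\;\mathcal N^*_{n,i}\bigg\}+\OP(1).
\]
Here, for each $n$, $\mathcal N_{n,1},\ldots,\mathcal N_{n,p}$ are independent standard
normal variables, $\mathcal N^*_{n,i}=|\mathcal N_{n,i}|$ if $\mu(x_i)=0$, and
$\mathcal N^*_{n,i}=\mathcal N_{n,i}$ otherwise.
\end{theor}

The case $\beta_i=1$ requires no tuning of $\g$: it occurs whenever $I$ is the closure
of a component of $\mathcal S$ at whose ends $f'$ does not vanish.

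\begin{coro}
Assume that $\mathcal S=\,]x_1,x_2[$, that (A1)--(A4) hold with $I=[x_1,x_2]$ and
$a>1/5$, and that $f'(x_1)f'(x_2)\neq0$. Set $s=\max\{s_1,s_2\}$. If
$\sigma(x_1)=\sigma(x_2)$, then \eqref{intro} holds. Otherwise, \eqref{intro} holds
with the limit $|\mathcal N_1|$.
\end{coro}

For the optimal bandwidth $a=1/5$, the bias enters the leading constant. Where it
does not vanish, it selects the sign of the largest error, and the half-normal
variable becomes a normal one.

\begin{rque}
When $\mu(x_i)=0$, the proof shows that the random term in Theorem \ref{T2} equals
$|D_{n'}(x_i)|+\OP(1)$, with $n'=\lceil(\ln n)^{2/(a\beta_i)}\rceil$. For $a>1/5$,
the normalized maximal deviation at time $n$ is therefore determined, up to a tight
term, by a number of initial observations which is only a power of $\ln n$.
\end{rque}

We next consider a design which is uniform on $I$, with $\g$ at the threshold. Set
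\[
m_t=\sqrt2\,t-\frac{3}{2\sqrt2}\ln t,\qquad
M_t^{\pm}(dx)=\big(\sqrt2\,t\mp B_t(x)\big)e^{\pm\sqrt2B_t(x)-t}\,dx .
\]
By Theorem 4 of Duplantier et al.\ (2014), there are positive atomless random measures
$M^\pm$ with full support (the critical multiplicative chaoses of $\pm B$) such that
$M_t^\pm(J)\to M^\pm(J)$ a.s.\ for each bounded interval $J$. For $g$ continuous on
$I$, set
\[
\mathcal Z(g)=\int_Ie^{\sqrt2g}\,dM^++\int_Ie^{-\sqrt2g}\,dM^-\in\,]0,\infty[.
\]

\begin{theor}[Maximal deviation, density at the threshold on $I$]\label{T3}
Let (A1)--(A4) hold, with $\g f=\theta$ and $\mu=0$ on $I$. There exists $C_K>0$,
depending only on $K$, such that, for all $z\in\R$,
\[
\lim_{n\to\infty}\PP\Big[\sup_I\frac{|D_n|}{\kappa}-m_{t_n}\leq z\Big]
=\E\exp\big(-C_K\,e^{-\sqrt2z}\,\mathcal Z(V/\kappa)\big).
\]
\end{theor}

\subsection{Asymptotic behaviour below the threshold}

Set $I^-=\{x\in I:\g f(x)<\theta\}$ and $\varphi=\min_If$.

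\begin{theor}[Almost sure convergence of the error curve]\label{T4}
Let (A1)--(A4) hold, with $\g\varphi<\theta$. There is a continuous random function
$L$ on $I^-$ such that, almost surely,
\[
n^{\g f(x)}\big(r_n(x)-r(x)\big)\to L(x)
\quad\text{uniformly on compact subsets of }I^-.
\]
For each $x\in I^-$ the law of $L(x)$ has no atom, and
\[
\lim_{n\to\infty}n^{\g\varphi}\sup_I|r_n-r|
=\max\{|L(x)|:x\in I,\ f(x)=\varphi\}\in\,]0,\infty[\quad a.s.
\]
\end{theor}

Even when $K$, $f$ and $r$ are smooth, the limit $L$ is rough. It behaves locally like
the multifractional Brownian motion of Peltier and L\'evy V\'ehel (1995) and Benassi,
Jaffard and Roux (1997). The local H\"older exponent of $L$ at $x$ is the supremum of
the $\alpha\leq1$ such that $L$ is $\alpha$-H\"older on some neighbourhood of $x$.

\begin{theor}[Regularity of the limit curve]\label{T5}
Assume in addition that $K$ has a Lipschitz-continuous derivative. Set
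$H=(\theta-\g f)/a$, and let $I^*$ be the set of interior points of $I$ at which
$0<H<1$.
\begin{enumerate}
\item For $x\in I^*$, as $\epsilon\downarrow0$, the finite-dimensional distributions of
$z\mapsto\epsilon^{-H(x)}[L(x+\epsilon z)-L(x)]$ converge to those of a fractional
Brownian motion of index $H(x)$, whose variance at $z=1$ is
$2\kappa^2(x)\int_0^\infty(1-\psi(v))v^{-2H(x)-1}dv$.
\item Almost surely, for all $x\in I^*$, the local H\"older exponent of $L$ at $x$ is
$H(x)$.
\end{enumerate}
\end{theor}

The condition $H<1$ is automatic when $a\geq1/3$. The situation of this subsection is
a common one: for $\g=1$ and $a=1/5$ the threshold is $2/5>(2\pi)^{-1/2}$, so a
standard normal design lies below it at every point.

\section{Outlines of the proofs}\label{s3}

The letters $C$ and $c$ denote positive constants, which may be random in almost sure
bounds. We often omit the argument $x$. We write $\zeta_n=\tO(v_n)$ if, for every
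$\epsilon>0$, the supremum of $|\zeta_n|$ over $x$ and over any other free index is
almost surely $O(n^\epsilon v_n)$. Two standard facts are used throughout.

\begin{lemma}\label{L1}
Let $\zeta_n$ be continuous random functions on a compact set $T\subset I$. Assume that
there exist $A,\alpha>0$ such that, for all $p\geq2$ and $x,y\in T$,
\[
\|\zeta_n(x)\|_p\leq C_pv_n,\qquad
\|\zeta_n(x)-\zeta_n(y)\|_p\leq C_pv_nn^A|x-y|^\alpha .
\]
Then $\zeta_n=\tO(v_n)$ on $T$. The same holds for the maximum of polynomially many such
functions.
\end{lemma}

\begin{lemma}\label{L2}
Let $\zeta$ be a continuous centred Gaussian process on an interval of length at most
$2$, with $\|\zeta(x)-\zeta(y)\|_2\leq A|x-y|$. For $\alpha\in]0,1[$, its
$\alpha$-H\"older constant exceeds $Az$ with probability at most $Ce^{-cz^2}$, where
$C$ and $c$ depend only on $\alpha$.
\end{lemma}

In particular, let $\zeta$ be a continuous centred Gaussian process on $I$ with
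$\|\zeta(x)-\zeta(y)\|_2\leq Ce^t|x-y|$, whose variance is at most $v$ on a set
$T\subset I$. Cutting $I$ into $O(e^t)$ intervals of length at most $e^{-t}$ and
rescaling, we get, for $z,z'>0$,
\begin{equation}\label{union}
\PP\Big[\sup_T|\zeta|>z+z'\Big]\leq Ce^t\big(e^{-z^2/(2v)}+e^{-cz'^2}\big).
\end{equation}
All the Gaussian increments below are bounded by means of the following consequence of
\eqref{cov}. If $\zeta(x)=\int\phi(x,s)dB_s(x)$ with $\phi$ nonrandom, then
\begin{equation}\label{incr}
\|\zeta(x)-\zeta(y)\|_2^2\leq2\int\big(\phi(x,s)-\phi(y,s)\big)^2ds
+C\int\phi(y,s)^2\min\{1,e^{2s}|x-y|^2\}\,ds .
\end{equation}
Formula \eqref{cov} also yields the scaling property: for $u\geq0$ and $x_0\in\R$,
\begin{equation}\label{scal}
\big((B_{u+s}-B_u)(x_0+e^{-u}y)\big)_{s,y}
\text{ is a copy of $B$, independent of }\mathcal F_u=\sigma(B_s,\,s\leq u).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

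Note that (A2) gives $2a\geq\theta$, with equality only if $a=1/5$. We call an integer
$q$ admissible if
\[
q\min\{\theta,a,\g\varphi\}\geq4
\qquad\text{and, when }a>1/5,\qquad q(2a-\theta)\geq1.
\]
Fix such a $q$, and cut the sample into blocks at the times $n_j=j^q$. When working in
block $j$, we write $N=n_j$, $N'=n_{j+1}$ and $h=h_N$, so that $N'/N=1+O(1/j)$. Set
$\g_k=\g/k$ and
\[
Z_k(x)=h_k^{-1}K\Big(\frac{x-X_k}{h_k}\Big),\qquad
\xi_k(x)=Z_k(x)\big(Y_k-r(x)\big),\qquad
S_n=\sum_{N<k\leq n}\g_k\xi_k\quad(N\leq n\leq N').
\]

\begin{lemma}[Linearization in a block]\label{L3}
For $N\leq n\leq N'$, we have $N^\theta S_n=\tO(j^{-1/2})$ and
\[
D_n=(N/n)^{a\la}D_N+N^\theta S_n+\tO(j^{-3/2}).
\]
\end{lemma}

\begin{lemma}[Coupling]\label{L4}
On an extension of the probability space, there is a white noise $W$ such that
$\Theta_n=\int_{t_N}^{t_n}e^{-\la(t_n-s)}[\kappa\,dB_s+\mu\,ds]$ satisfies
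\[
\Theta_n=\tO(j^{-1/2})\quad(N\leq n\leq N'),\qquad
N^\theta S_{N'}-\Theta_{N'}=\tO(j^{-3/2}).
\]
For each $j$, the restriction of $W$ to $]n_j,\infty[\times\R$ is independent of the
first $n_j$ observations.
\end{lemma}

Let $U^0$ be the process $U$ with $V$ replaced by $0$, so that
$U^0_{t_n}=(N/n)^{a\la}U^0_{t_N}+\Theta_n$. Set $E_j=D_{n_j}-U^0_{t_{n_j}}$ and
$b=qa\la$. The two lemmas give
\[
E_{j+1}=\Big(\frac{j}{j+1}\Big)^bE_j+\Delta_j,\qquad
\sup_I|\Delta_j|=O(j^{-5/4})\quad a.s.,
\]
with $\Delta_j$ continuous. Hence $j^bE_j=E_1+\sum_{i<j}(i+1)^b\Delta_i$. We define
\[
V=E_1+\sum_{i\geq1}(i+1)^{\min\{b,1/8\}}\Delta_i .
\]
The series converges uniformly, so $V$ is continuous. At the points where $b\leq1/8$,
\[
|E_j-j^{-b}V|\leq\sum_{i\geq j}\Big(\frac{i+1}{j}\Big)^{1/8}|\Delta_i|\leq Cj^{-1/4}.
\]
At the points where $b>1/8$,
\[
|E_j|+|j^{-b}V|\leq j^{-1/8}\Big(|E_1|+\sum_{i<j}(i+1)^{1/8}|\Delta_i|+|V|\Big)
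\leq Cj^{-1/8}.
\]
Since $j^{-b}=e^{-\la t_N}$, this proves that $\sup_I|D_N-U_{t_N}|=O(j^{-1/8})$ a.s. For
$N\leq n\leq N'$, the lemmas give
$D_n-U_{t_n}=(N/n)^{a\la}(D_N-U_{t_N})+\tO(j^{-1/2})$. Theorem \ref{T1} follows, with
$\delta=1/(8q)$.

\subsection{Proof of Theorem \ref{T2}}

Here $\la\geq0$ on $I$. We write
\[
U_t=e^{-\la t}V+\kappa G_t+\mu\tau_t,\qquad
G_t=\int_0^te^{-\la(t-s)}dB_s,\qquad \tau_t=\int_0^te^{-\la s}ds\in[0,t].
\]
The first term is bounded in $x$ and $t$. By \eqref{incr},
$\|G_t(x)-G_t(y)\|_2\leq Ce^t|x-y|$. On a compact set $T$ where $\la>0$, both $\tau_t$ and
the variance of $G_t$ are bounded. Applying \eqref{union} with $z$ and $z'$ equal to a
large multiple of $\sqrt t$, and then the Borel--Cantelli lemma, we obtain
\begin{equation}\label{away}
\sup_T|D_n|=O(\sqrt{\ln n})\quad a.s.
\end{equation}
It thus suffices to study $U_t$ near each $x_i$. The key is the following lemma. It
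writes $G_t$ as a convex combination of $B_t$, whose maximum is about $\sqrt2\,t$, and of
a field whose maximum is at most $t$.

\begin{lemma}[Convex decomposition]\label{L5}
If $\la\geq0$ on $I$, then $G_t=e^{-\la t}B_t+(1-e^{-\la t})F_t$, where
$\lim_{t\to\infty}\PP[\sup_I|F_t|\leq t]=1$.
\end{lemma}

\begin{lemma}[Maximum of $B_t$ in a window]\label{L6}
For $t$ large, $0\leq u\leq t/2$, $z\geq0$, and any interval $J\ni x_0$ whose length lies
in $[e^{-u},2e^{-u}]$,
\[
\PP\Big[\big|\sup_JB_t-B_u(x_0)-m_t+\sqrt2\,u\big|>z\Big]\leq Ce^{-cz}.
\]
\end{lemma}

Let $x_0$ be one of the $x_i$, with exponent $\beta$. Set $\kappa_0=\kappa(x_0)$,
$\mu_0=\mu(x_0)$ and
\[
u=\frac2\beta\ln t,\qquad A_t=m_t-\sqrt2\,u+B_u(x_0),\qquad
d=|x-x_0|,\qquad y=de^u .
\]
For $x\in I$ near $x_0$ we have $cd^\beta\leq\la\leq Cd^\beta$, that is,
$cy^\beta\leq\la t^2\leq Cy^\beta$. Let $I_\eta=\{x\in I:d\leq\eta\}$. We claim that, for
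$\eta\leq1/e$ small enough,
\begin{equation}\label{local}
\mu_0t+\kappa_0A_t-\OP(1)\leq\sup_{I_\eta}U_t\leq\max\{\mu_0,0\}\,t+\kappa_0A_t+\OP(1).
\end{equation}
By Lemma \ref{L5} and Lemma \ref{L6} (applied to intervals of length one), we may work on
the event where $\sup_I|F_t|\leq t$, $\sup_I|B_t|\leq2t$ and $A_t\geq6t/5$, whose
probability tends to one. On this event $|G_t|\leq2t$.

\paragraph{Lower bound.}
Let $J\subset I$ be an interval of length $e^{-u}$ with endpoint $x_0$. On $J$ we have
$\la t^2\leq C$ and $td\leq1$. It follows that $|G_t-B_t|\leq3\la t^2\leq C$, that
$|\tau_t-t|\leq C$, and so that $U_t=\kappa_0B_t+\mu_0t+O(1)$ on $J$. Lemma \ref{L6} gives
the first inequality in \eqref{local}.

\paragraph{Upper bound.}
Fix $z>0$, and let $k$ be an integer in $[0,u]$. Lemma \ref{L6}, with $u-k$ in place of
$u$, and the Gaussian tail bound show that, outside an event of probability at most
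$Ce^{-c(z+k)}$,
\[
\sup_{d\leq e^{k-u}}B_t\leq m_t-\sqrt2(u-k)+B_{u-k}(x_0)+z+k,\qquad
B_{u-k}(x_0)\leq B_u(x_0)+z+k .
\]
We sum these probabilities over $k$, and use $k=\lceil\ln^+y\rceil$ at the point $x$.
Outside an event of probability at most $Ce^{-cz}$, we get
$B_t(x)\leq A_t+2z+4+4\ln^+y$ for all $x\in I_\eta$. Lemma \ref{L5} then yields
\[
G_t(x)\leq A_t+2z+4+4\ln^+y-(1-e^{-\la t})(A_t-t).
\]
Now $(1-e^{-\la t})(A_t-t)\geq\frac1{10}\min\{\la t^2,t\}\geq c\min\{y^\beta,t\}$. Since
$\kappa$ and $\mu$ are Lipschitz-continuous, we obtain
\[
\kappa G_t+\mu\tau_t\leq\max\{\mu_0,0\}\,t+\kappa_0(A_t+2z+4)
+\big[C\ln^+y+Ctd-c\min\{y^\beta,t\}\big],
\]
where $C$ and $c$ do not depend on $\eta$. It remains to bound the bracket from above.
If $y^\beta\leq t$, we use $td\leq td^{\beta/2}=y^{\beta/2}$, and the bracket is at most
$\sup_{y\geq0}(C\ln^+y+Cy^{\beta/2}-cy^\beta)<\infty$. If $y^\beta>t$, the bracket is at
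most $Cu+C\eta t-ct$, which is negative for $\eta$ small and $t$ large. This proves
\eqref{local}.

\paragraph{Conclusion.}
The bounds \eqref{local} apply equally to $-U_t$, with $(B,\mu,V)$ replaced by
$(-B,-\mu,-V)$. If $\mu_0=0$, they determine both one-sided maxima. If $\mu_0\neq0$, they
determine the maximum on the side of the sign of $\mu_0$, and show that it exceeds the
other one by at least $|\mu_0|t-o_{\PP}(t)$. Therefore
\[
\sup_{I_\eta}|U_t|=|\mu_0|t+\sqrt2\kappa_0\Big[t-\Big(\frac34+\frac2\beta\Big)\ln t\Big]
+\kappa_0B^*+\OP(1),
\]
where $B^*=|B_u(x_0)|$ if $\mu_0=0$ and $B^*=\mathrm{sign}(\mu_0)B_u(x_0)$ otherwise.
Choose $u_0\geq0$ such that $\psi(e^s(x_i-x_{i'}))=0$ for $s\geq u_0$ and $i\neq i'$, and
let $u_i=(2/\beta_i)\ln t$. The variables $B_{u_0+u_i}(x_i)-B_{u_0}(x_i)$ are independent,
have variances $u_i$, and differ from $B_{u_i}(x_i)$ by $\OP(1)$. We define
$\mathcal N_{n,i}$ by dividing them by $\sqrt{u_i}$, with a change of sign if
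$\mu(x_i)<0$. Theorem \ref{T2} now follows from Theorem \ref{T1} and \eqref{away}, because
$\sqrt2\kappa(x_i)=s_i$ and $\ln t_n=\ln\ln n+O(1)$.

\subsection{Proof of Theorem \ref{T3}}

Theorem \ref{T1} gives $D_n/\kappa=B_{t_n}+V/\kappa+o(1)$ uniformly on $I$. We therefore
need a version of the theorem of Madaule (2015) which is two-sided and allows a
perturbation depending on $B$. (For the joint behaviour of the two extremes of branching
Brownian motion, see Stasi\'nski, Berestycki and Mallein (2021).)

\begin{lemma}\label{L7}
There exists $C_K>0$ such that, for every nonrandom Lipschitz-continuous $g$, every
$z\in\R$ and every event $\mathcal A$,
\[
\lim_{t\to\infty}\PP\Big[\mathcal A\cap\big\{\sup_I|B_t+g|<m_t+z\big\}\Big]
=\E\Big[\ind_{\mathcal A}\exp\big(-C_Ke^{-\sqrt2z}\mathcal Z(g)\big)\Big].
\]
\end{lemma}

Given $\eta>0$, we partition the probability space into countably many events, on each of
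which $V/\kappa$ is uniformly within $\eta$ of a nonrandom Lipschitz-continuous $g$. On such
an event, replacing $V/\kappa$ by $g$ changes the supremum by at most $\eta$, and
$\ln\mathcal Z$ by at most $\sqrt2\eta$. We apply Lemma \ref{L7} on each event with
$z\pm2\eta$, sum, and let $\eta\to0$. This proves Theorem \ref{T3}.

\subsection{Proof of Theorems \ref{T4} and \ref{T5}}

On $I^-$ we have $H=-\la>0$. We set
\[
\Gamma_t=\int_t^\infty e^{-H(s-t)}dB_s,\qquad L=V+\kappa\Gamma_0+\mu/H,\qquad
L_n=n^{\g f}(r_n-r)=h_n^HD_n .
\]
Let $T\subset I^-$ be compact and $0<\alpha<\min\{1,\min_TH\}$. On $T$, the variance of
$\Gamma_t$ is bounded, and \eqref{incr} gives
\begin{equation}\label{holG}
\|\Gamma_t(x)-\Gamma_t(y)\|_2\leq C(e^t|x-y|)^\alpha .
\end{equation}
Hence $\Gamma_t$ has a continuous version, and $\Gamma_{t_n}=\tO(1)$ on $T$ by
Lemma \ref{L1}. Theorem \ref{T1} can be rewritten as
\begin{equation}\label{tail}
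h_n^{-H}L=D_n+\kappa\Gamma_{t_n}+\mu/H+O(n^{-\delta})\quad a.s.
\end{equation}
Multiplying by $h_n^H$ shows that $L_n\to L$ uniformly on $T$.

Fix $x\in I^-$ and $b\in\R$. For $n=n_j$, consider
$\Xi_n=(D_n-h_n^{-H}b+\mu/H)+\kappa\Gamma_{t_n}$ at the point $x$. By Lemma \ref{L4} the two
terms are independent, and the second is Gaussian with variance $\kappa^2/(2H)$. Thus
$\PP[|\Xi_n|\leq\epsilon]\leq C\epsilon$. By \eqref{tail}, $\Xi_n\to0$ on $\{L(x)=b\}$.
Fatou's lemma gives $\PP[L(x)=b]\leq C\epsilon$ for all $\epsilon>0$, so $L(x)$ has no atom.

Let $H^*=(\theta-\g\varphi)/a$ and $T=\{x\in I:\la\leq-H^*/2\}$. On $T$ we have
$n^{\g\varphi}|r_n-r|=n^{-\g(f-\varphi)}|L_n|$, whose supremum tends to the maximum of $|L|$
on $\{f=\varphi\}$. This maximum is a.s.\ positive, by the previous paragraph. On
$\{x\in I:\la\geq-H^*/2\}$, Theorem \ref{T1} and Lemma \ref{L1} give
$D_n=\tO(h_n^{-H^*/2})$, so $n^{\g\varphi}|r_n-r|=h_n^{H^*}|D_n|$ tends to zero uniformly.
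Theorem \ref{T4} is proved.

For Theorem \ref{T5}, we need to know that $V$ is smoother than $\Gamma_0$.

\begin{lemma}\label{L8}
Under the assumptions of Theorem \ref{T5}, each $x\in I^*$ has a nonrandom neighbourhood
$J$ on which $V$ is a.s.\ H\"older-continuous, with a nonrandom exponent larger than
$\sup_JH$.
\end{lemma}

Fix $x\in I^*$, and set $\Gamma(y)=\int_0^\infty e^{-H(x)s}dB_s(y)$. For $y$ near $x$ we have
$\|\Gamma(y)-\Gamma_0(y)\|_2\leq C|x-y|$. Together with Lemma \ref{L8}, this gives
\[
L(x+\epsilon z)-L(x)=\kappa(x)\big[\Gamma(x+\epsilon z)-\Gamma(x)\big]
+o_{\PP}(\epsilon^{H(x)}).
\]
The process $\Gamma$ is centred Gaussian, and by \eqref{cov}, for $d>0$,
\[
\E\big[\Gamma(y+d)-\Gamma(y)\big]^2=2d^{2H(x)}\int_d^\infty(1-\psi(v))v^{-2H(x)-1}dv .
\]
Part 1 follows. By \eqref{holG}, Kolmogorov's criterion and Lemma \ref{L8}, applied on
countably many intervals, the local exponent of $L$ is a.s.\ at least $H$ everywhere on
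$I^*$. By Part 1, almost surely, there is no rational $y\in I^*$ near which $L$ is
H\"older-continuous with an exponent larger than $H(y)$. Since $H$ is continuous, Part 2
follows.

\section{Proof of Lemmas}\label{s4}

\subsection{Proof of Lemmas \ref{L1} and \ref{L2}}

Cover $T$ by $O(n^{A/\alpha})$ subsets of diameter at most $n^{-A/\alpha}$. For
$p>1/\alpha$, Kolmogorov's chaining argument bounds the $L^p$ norm of the supremum of
$|\zeta_n|$ on each of them by $C'_pv_n$. Hence
$\PP[\sup_T|\zeta_n|>n^\epsilon v_n]=O(n^{A/\alpha-p\epsilon})$. As $p$ is arbitrary,
Lemma \ref{L1} follows from the Borel--Cantelli lemma.

In Lemma \ref{L2}, the H\"older constant is the supremum of a centred Gaussian family with
variances at most $4A^2$. Its expectation is at most $CA$ by Kolmogorov's criterion.
Borell's concentration inequality gives the result.

\subsection{Proof of Lemma \ref{L3}}

Let $\ell=N'-N\asymp N/j$ and $\varepsilon_k=Y_k-r(X_k)$. We call a nonrandom function
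$g(x,y)$ \emph{local} if $|g(x,y)|\leq C\ind_{|x-y|\leq Ch}$ and if $g$ is
Lipschitz-continuous in $x\in I$ with constant at most $N^C$. For local functions $g_k$ and
for $\omega_k$ equal to $1$, $Y_k$ or $\varepsilon_k$, we have
\begin{equation}\label{ros}
\sum_{N<k\leq n}\big(g_k(x,X_k)\omega_k-\E[g_k(x,X_k)\omega_k]\big)
=\tO(N^\theta j^{-1/2}),\qquad N\leq n\leq N'.
\end{equation}
Indeed, by (A3), (A4) and Rosenthal's inequality, the $L^p$ norm of this sum is at most
$C_p(\sqrt{\ell h}+\ell^{1/p})$. Moreover $\sqrt{\ell h}\asymp N^\theta j^{-1/2}\geq N^{\theta/2}$,
which dominates $\ell^{1/p}$ for $p$ large. The increments satisfy the condition of
Lemma \ref{L1} by the triangle inequality, so that lemma applies.

Set $e_n=r_n-r$ and $P_{k,n}=\prod_{k<i\leq n}(1-\g_iZ_i)$. The algorithm reads
$e_k=(1-\g_kZ_k)e_{k-1}+\g_k\xi_k$, so that
\begin{equation}\label{block}
e_n=P_{N,n}e_N+R_n,\qquad R_n=\sum_{N<k\leq n}P_{k,n}\g_k\xi_k .
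\end{equation}
We have $\g_kZ_k=\g k^{-2\theta}K((x-X_k)/h_k)\in[0,CN^{-2\theta}]$. Taylor's formula gives,
uniformly on $I$,
\begin{equation}\label{bias}
\E Z_k=f+O(h_k^2),\qquad \E\xi_k=h_k^2fm^{(2)}+O(h_k^3).
\end{equation}
Since $h^2\leq N^{-\theta}$, it follows from \eqref{ros} that
$\sum_{N<k\leq n}\g_kZ_k=\g f\ln(n/N)+\tO(N^{-\theta})$ and that
$S_n=\tO(N^{-\theta}j^{-1/2})$. Taking the logarithm of $P_{N,n}$, we deduce
\begin{equation}\label{prod}
P_{N,n}=(N/n)^{\g f}\big(1+\tO(N^{-\theta})\big)=1-O(1/j)\quad a.s.
\end{equation}
Summation by parts gives $R_n=S_n-\sum_{N<k<n}(P_{k+1,n}-P_{k,n})S_k$. For $j$ large, the
differences $P_{k+1,n}-P_{k,n}$ are nonnegative and their sum is at most $1-P_{N,n}$. Hence
\begin{equation}\label{rest}
R_n=S_n+\tO(N^{-\theta}j^{-3/2})=\tO(N^{-\theta}j^{-1/2}).
\end{equation}
As $q$ is admissible, \eqref{block}, \eqref{prod} and \eqref{rest} imply that, a.s.\ for $j$
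large,
\[
(j+1)^4\sup_I|e_{n_{j+1}}|\leq(1+Cj^{-2})\,j^4\sup_I|e_{n_j}|+C .
\]
Thus $\sup_I|e_N|=O(j^{-3})$ a.s. We now multiply \eqref{block} by
$n^\theta=N^\theta(1+O(1/j))$. The first term becomes $(N/n)^{a\la}D_N+\tO(j^{-3})$, and the
second becomes $N^\theta S_n+\tO(j^{-3/2})$. The lemma is proved.

\subsection{Proof of Lemma \ref{L4}}

We use the following consequence of the invariance principle of Sakhanenko (1985). Let
$\eta_1,\ldots,\eta_\nu$ be independent, identically distributed and centred, with variance
$s^2$, and let $p>2$. Their sum can be coupled with a standard normal variable $\zeta$ so that
\begin{equation}\label{sakh}
\E\big|\eta_1+\cdots+\eta_\nu-s\sqrt\nu\,\zeta\big|^p\leq C_p\,\nu\,\E|\eta_1|^p .
\end{equation}
On the line, the quantile coupling minimizes every $L^p$ distance. It therefore satisfies
\eqref{sakh} for all $p>2$ at once.

\paragraph{Construction of $W$.}
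In block $j$, we cut $I'$ into intervals $Q$ of equal length $w\asymp h/j$, with centres
$y_Q$, and we set
\[
\nu_Q=\sum_{N<k\leq N'}\ind_{X_k\in Q},\qquad
\Sigma_Q=\sum_{N<k\leq N'}\varepsilon_k\ind_{X_k\in Q},\qquad
\sigma_Q^2=\E[\varepsilon_1^2\,|\,X_1\in Q].
\]
Condition on the list which records, for each $k$, the interval $Q$ containing $X_k$, if
any. The $\Sigma_Q$ are then independent, and $\Sigma_Q$ is a sum of $\nu_Q$ independent,
identically distributed centred variables of variance $\sigma_Q^2$. Let $\zeta_Q$ be the
normal quantile transform of $\Sigma_Q$ under this conditional law, an independent uniform
variable being used to split atoms. The $\zeta_Q$ are independent standard normal variables
conditionally, hence also unconditionally. Those of different blocks are independent.

To each $j$ and $Q$ we attach the rectangle $\mathcal R=\,]N,N']\times Q$, of area
$|\mathcal R|=\ell w$. Let $W'$ be a white noise independent of all the above, and set
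\[
W(\cdot)=W'(\cdot)+\sum_{\mathcal R}\frac{|\cdot\cap\,\mathcal R|}{|\mathcal R|}
\Big(\sqrt{|\mathcal R|}\,\zeta_Q-W'(\mathcal R)\Big).
\]
Then $W$ is a white noise, $W(\mathcal R)=\sqrt{\ell w}\,\zeta_Q$, and $W$ has the
independence property stated in the lemma.

By \eqref{sakh},
$\sum_Q\E|\Sigma_Q-\sigma_Q\sqrt{\nu_Q}\zeta_Q|^p\leq C_p\ell\,\E|\varepsilon_1|^p$ for all
$p>2$. Hence $\Sigma_Q-\sigma_Q\sqrt{\nu_Q}\zeta_Q=\tO(1)$, uniformly in $Q$. The variable
$\nu_Q$ is binomial, with mean of order $N^{2\theta}/j^2\geq1$. Thus
$|\sqrt{\nu_Q}-\sqrt{\E\nu_Q}|\leq|\nu_Q-\E\nu_Q|/\sqrt{\E\nu_Q}$ has bounded moments of all
orders, and is $\tO(1)$. So is $\zeta_Q$. Finally, $\sigma_Q^2\,\E\nu_Q=\ell\int_Q\sigma^2f$
and $\sqrt{\ell w}\asymp N^\theta/j$. We conclude that
\begin{equation}\label{cell}
\Sigma_Q-\sigma(x)\sqrt{f(x)}\,W(\mathcal R)=\tO(1+hN^\theta/j)
\qquad\text{for }|x-y_Q|\leq Ch .
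\end{equation}

\paragraph{Comparison of the means.}
The mean of $\Theta_n$ is $a\mu\ln(n/N)+O(j^{-2})$. If $a=1/5$, then
$N^\theta h_k^2=1+O(1/j)$, and \eqref{bias} gives
$N^\theta\E S_{N'}=\g fm^{(2)}\ln(N'/N)+O(j^{-2})$. If $a>1/5$, then
$N^\theta\E S_{N'}=O(N^{\theta-2a}/j)=O(j^{-2})$. In both cases
$N^\theta\E S_{N'}-\E\Theta_{N'}=O(j^{-2})$.

\paragraph{Comparison of the centred parts.}
By \eqref{defB},
\[
\Theta_n-\E\Theta_n=\g\sigma\sqrt f\int_N^n\!\!\int_\R(v/n)^{a\la}v^{-\theta}
K\big(v^a(x-y)\big)W(dv,dy).
\]
By Lemma \ref{L1}, the bound \eqref{ros} also holds for the integral of local functions with
respect to $W$ over $]N,n]\times\R$. In particular $\Theta_n=\tO(j^{-1/2})$.

Write $\xi_k=Z_k\varepsilon_k+Z_k(r(X_k)-r(x))$. By \eqref{ros}, the contribution of the
second term to $N^\theta(S_{N'}-\E S_{N'})$ is $\tO(hj^{-1/2})$, and $h\leq j^{-4}$. Next, set
$K_Q(x)=K((x-y_Q)/h)$. For $v\in[N,N']$, each of the two functions
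\[
(N/v)^{2\theta}K\big(v^a(x-y)\big),\qquad (v/N')^{a\la(x)}(N/v)^\theta K\big(v^a(x-y)\big)
\]
differs from $\sum_QK_Q(x)\ind_{y\in Q}$ by $1/j$ times a local function. Consequently,
\begin{align*}
N^\theta(S_{N'}-\E S_{N'})&=\g N^{-\theta}\sum_QK_Q\,\Sigma_Q+\tO(j^{-3/2}),\\
\Theta_{N'}-\E\Theta_{N'}&=\g N^{-\theta}\sum_QK_Q\,\sigma\sqrt f\,W(\mathcal R)+\tO(j^{-3/2}).
\end{align*}
For each $x$, only $O(j)$ of the $K_Q(x)$ are nonzero. By \eqref{cell}, the two main terms
differ by $\tO(jN^{-\theta}+h)=\tO(j^{-3})$. The lemma is proved.

\subsection{Proof of Lemma \ref{L5}}

Set $F_t(x)=\int_0^t\phi(\la(x),s)\,dB_s(x)$, where
\[
\phi(\la,s)=\frac{\int_0^se^{\la v}dv}{\int_0^te^{\la v}dv}.
\]
The decomposition follows from the identity
$e^{-\la(t-s)}=e^{-\la t}+(1-e^{-\la t})\phi(\la,s)$. For $\la\geq0$, the function
$s\mapsto\phi(\la,s)$ is convex and goes from $0$ to $1$. Hence $0\leq\phi(\la,s)\leq s/t$, and
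the variance of $F_t(x)$ is at most $t/3$. Moreover $|\partial_\la\phi|\leq t$, so
\eqref{incr} gives $\|F_t(x)-F_t(y)\|_2\leq Ce^t|x-y|$. Applying \eqref{union} with $z=0.9\,t$
and $z'=0.1\,t$, we get $\PP[\sup_I|F_t|>t]\leq Ce^t(e^{-1.2t}+e^{-ct^2})\to0$.

\subsection{Proof of Lemma \ref{L6}}

Theorem 1.1 of Acosta (2014) concerns centred Gaussian processes $(\zeta_t)$ on $[0,1]$ whose
covariance is within a constant of $\min\{t,\ln(1/|x-y|)\}$, and which satisfy
$\E(\zeta_t(x)-\zeta_t(y))^2\leq Ce^t|x-y|$ for $|x-y|\leq e^{-t}$. It states that
$\PP[|\max\zeta_t-m_t|\geq z]\leq Ce^{-cz}$ for all large $t$ and all $z\geq0$. By \eqref{cov},
it applies to $B_t$.

The interval $J$ contains an interval of length $e^{-u}$ and is covered by two such
intervals. By \eqref{scal}, $\sup_J(B_t-B_u)-m_{t-u}$ therefore has uniform exponential tails.
Since $\|B_u(x)-B_u(y)\|_2\leq Ce^u|x-y|$, Lemma \ref{L2} shows that $\sup_J|B_u-B_u(x_0)|$ has
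uniform Gaussian tails. Finally, $|m_{t-u}-m_t+\sqrt2u|\leq1$ for $u\leq t/2$. The lemma
follows.

\subsection{Proof of Lemma \ref{L7}}

After a linear change of the variable $x$, which only multiplies $\mathcal Z$ by a constant
depending on $K$, we may assume that $\psi$ vanishes outside $[-1,1]$ and that $I=[0,|I|]$.
We use two known results.

The first is Proposition 1.2 of Madaule (2015), in the form in which it is applied in
Section 3 of that paper. There exists $C^*>0$ with the following property. Let $R\geq1$ and
$\epsilon>0$. For $l$ large enough, and then for $t$ large enough,
\begin{equation}\label{mad}
\Big|\PP\big[\exists y\in[0,R]:B_t(y)\geq m_t+\rho(y)\big]
-C^*\!\int_0^R\rho e^{-\sqrt2\rho}\Big|\leq\epsilon\int_0^R\rho e^{-\sqrt2\rho}
\end{equation}
for every $\rho$ such that $(\ln l)/(4\sqrt2)<\rho<\ln t$ and
\begin{equation}\label{reg}
|\rho(y)-\rho(y')|\leq|y-y'|^{1/3}\qquad\text{whenever }|y-y'|\leq1/l .
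\end{equation}

The second is Theorem 1 of Arratia, Goldstein and Gordon (1989). Consider finitely many
events $\mathcal E_\alpha$, of probabilities $p_\alpha$. Assume that each has a set of
neighbours, including itself, and is independent of the family of its non-neighbours. Then
the probability that no event occurs is within $b_1+b_2$ of $\exp(-\sum p_\alpha)$. Here $b_1$
is the sum of $p_\alpha p_{\alpha'}$ over ordered pairs of neighbours, and $b_2$ is the sum of
$\PP[\mathcal E_\alpha\cap\mathcal E_{\alpha'}]$ over ordered pairs of distinct neighbours.

Take $l$ large, with $e^l|I|$ an integer. Let $\tilde B$ be the copy of $B$ given by
\eqref{scal} with $u=l$ and $x_0=0$. For integers $0\leq i<e^l|I|$, set
\begin{gather*}
\rho^\pm(y)=\sqrt2\,l+z\mp(B_l+g)(e^{-l}y),\qquad
\iota_i^\pm=\int_i^{i+1}\rho^\pm e^{-\sqrt2\rho^\pm},\qquad
\Lambda_l=\sum_i(\iota_i^++\iota_i^-),\\
\mathcal E_i^\pm=\big\{\exists y\in[i,i+1]:\ \pm\tilde B_{t-l}(y)\geq m_t-\sqrt2\,l+\rho^\pm(y)\big\}.
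\end{gather*}
The event $\{\sup_I|B_t+g|<m_t+z\}$ means that none of the $\mathcal E_i^\pm$ occurs. Given
$\mathcal F_l$, the event $\mathcal E_i^\pm$ is independent of the family of the events with
$|i'-i|\geq2$.

Let $\Omega_l\in\mathcal F_l$ be the event on which $\rho^+$ and $\rho^-$ are at least $\ln l$ and
satisfy \eqref{reg}. We have $\PP(\Omega_l)\to1$. Indeed, the lower bound follows from
Lemma \ref{L6}, because $3/(2\sqrt2)>1$. By Lemma \ref{L2}, with probability tending to one the
$0.9$-H\"older constants of $\rho^\pm$ on all the intervals $[i,i+2]$ are at most $C\sqrt l$, and
this implies \eqref{reg} for $l$ large.

On $\Omega_l$ we have $\rho^\pm(e^lx)=(1+o(1))(\sqrt2\,l\mp B_l(x))$ uniformly on $I$. A change of
variable gives
\[
\Lambda_l=(1+o(1))\,e^{-\sqrt2z}\Big[\int_Ie^{\sqrt2g}dM_l^++\int_Ie^{-\sqrt2g}dM_l^-\Big].
\]
The measures $M_l^\pm$ are positive on $I$ on this event. Approximating $g$ by step functions,
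we see that $\Lambda_l\to e^{-\sqrt2z}\mathcal Z(g)$ in probability.

We now condition on $\mathcal F_l$, on the event $\Omega_l$, and let $t\to\infty$. Note that
$m_t-\sqrt2\,l-m_{t-l}\to0$. By \eqref{mad} with $R=1$, the conditional probability of
$\mathcal E_i^\pm$ is eventually within $2\epsilon\iota_i^\pm$ of $C^*\iota_i^\pm$. Since
$\iota_i^\pm\leq l^{-\sqrt2}\ln l$, we get $b_1\leq C\Lambda_l/l$.

For neighbours of the same sign, we apply \eqref{mad} with $R=2$ to
$\mathcal E_i^\pm\cup\mathcal E_{i+1}^\pm$. By inclusion--exclusion, the conditional probability of
the intersection is eventually at most $4\epsilon(\iota_i^\pm+\iota_{i+1}^\pm)$.

For neighbours of opposite signs, \eqref{reg} gives
$\rho^+(y)+\rho^-(y')\geq2\sqrt2\,l+2z-3l^{2/3}$ whenever $|y-y'|\leq2$. Hence
$\min\{\iota_i^+,\iota_{i'}^-\}\leq\exp(-2l+Cl^{2/3})$ for $|i-i'|\leq1$. There are $O(e^l)$ such
pairs, so $b_2\leq C\epsilon\Lambda_l+Ce^{-l/2}$. Altogether, on $\Omega_l$,
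\[
\limsup_{t\to\infty}\Big|\PP\big[\sup_I|B_t+g|<m_t+z\,\big|\,\mathcal F_l\big]
-e^{-C^*\Lambda_l}\Big|\leq C(\epsilon+1/l)\Lambda_l+Ce^{-l/2}.
\]
Letting $l\to\infty$ and then $\epsilon\to0$ proves the lemma for
$\mathcal A\in\bigcup_l\mathcal F_l$. For a general event, we replace $\ind_{\mathcal A}$ by its
conditional expectation given $B$, which is an $L^1$ limit of linear combinations of
indicators of such events.

\subsection{Proof of Lemma \ref{L8}}

Let $J\subset I^*$ be a compact interval of length at most $2$, and let $H_-=\min_JH$. We first
bound the derivative of $L_n$. The estimates in the proof of Lemma \ref{L3} do not involve $W$,
so we may use them with any admissible $q$, independently of the one which defines $W$, $V$
and $\delta$.

We have $\g_kZ_k'=\g k^{a-2\theta}K'((x-X_k)/h_k)$, and $K'$ and $|K'|$ are Lipschitz-continuous.
Moreover $\E Z_k'=O(1)$, $\E|Z_k'|=O(N^a)$ and $\E\xi_k'=O(h)=O(N^{a-\theta})$. Thus \eqref{ros}
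gives, the sums being over $N<k\leq n$,
\[
\sum\g_kZ_k'=\tO(1+N^{a-\theta}),\qquad \sum\g_k|Z_k'|=\tO(N^a),\qquad S_n'=\tO(N^{a-\theta}).
\]
Since $\g_kZ_k=O(N^{-2\theta})$, it follows that
\[
P_{N,n}'=-P_{N,n}\sum\frac{\g_kZ_k'}{1-\g_kZ_k}=\tO(1+N^{a-\theta}).
\]
Differentiating $R_k=(1-\g_kZ_k)R_{k-1}+\g_k\xi_k$, and using summation by parts and
\eqref{rest}, we also get
\[
R_n'=\sum P_{k,n}\big(\g_k\xi_k'-\g_kZ_k'R_{k-1}\big)=\tO(N^{a-\theta}).
\]
By Theorem \ref{T4}, $N^{\g f}e_N$ is a.s.\ bounded on $J$. Also
$1+N^{a-\theta}\leq2N^{\g f+a-\theta}\leq2h^{H_--1}$ on $J$. We differentiate \eqref{block} at
$n=n_{j+1}$ and use \eqref{prod}. This gives, on $J$,
\[
n_{j+1}^{\g f}\,|e'_{n_{j+1}}|\leq(1+Cj^{-2})\,n_j^{\g f}\,|e'_{n_j}|+\tO(h^{H_--1}).
\]
Hence $N^{\g f}e_N'=\tO(jh^{H_--1})$, and the same bound holds for
$L_N'=N^{\g f}e_N'+\g f'L_N\ln N$. Now $j=h^{-1/(aq)}$. Given $\epsilon\in]0,1[$, we can
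therefore choose $q$ so large that $\sup_J|L_N'|=O(h^{H_--1-\epsilon})$ a.s.

Set $V_N=L_N-\int_0^{t_N}e^{-Hs}[\kappa\,dB_s+\mu\,ds]$. The drift term has a bounded Lipschitz
constant on $J$. By \eqref{incr}, the increments of the Gaussian term have $L^2$ norm at most
$Ch^{H_--1}|x-y|$. By Lemma \ref{L2} and the Borel--Cantelli lemma, the
$(1-\epsilon)$-H\"older constant of $V_N$ on $J$ is thus a.s.\ $O(h^{H_--1-\epsilon})$. On the
other hand, Theorem \ref{T1} gives $\sup_J|V-V_N|=O(h^{H_-+\delta})$ a.s. For all $j$ and all
$x,y\in J$, we obtain
\[
|V(x)-V(y)|\leq C\big(h^{H_-+\delta}+h^{H_--1-\epsilon}|x-y|^{1-\epsilon}\big).
\]
We choose $j$ such that $h^{1+\delta+\epsilon}\asymp|x-y|^{1-\epsilon}$. This shows that $V$ is
a.s.\ H\"older-continuous on $J$ with exponent
$(1-\epsilon)(H_-+\delta)/(1+\delta+\epsilon)$. As $\epsilon\to0$ and $J$ shrinks to a point
$x\in I^*$, this exponent tends to $(H(x)+\delta)/(1+\delta)$, which exceeds $H(x)$ because
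$H(x)<1$. Since $H$ is continuous, the lemma is proved.

\end{document}
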